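\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The number of load cycles in the optimal control of a rate independent system with history variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a rate independent damage model whose toughness decreases with the time integral of the damage. We ask how often an optimal load is applied and removed when the objective sees only the final damage. Without fatigue, one loading suffices. We describe all global minimizers for long time horizons $T$, in a regime where waiting for fatigue pays. If the toughness decays algebraically to a positive limit, the load has exactly two peaks. If it decays to zero like $y^{-p}$ in the history $y$, the number of peaks is
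\[
\Big(\frac1{\log(4+1/p)}+\frac1{\log(3p+2)}\Big)\log\log T+O(1).
\]
In this case we also find, up to constant factors, the height of every peak and the convergence rate of the optimal value. The proof rests on a comparison principle and on a reduction to a discrete scheduling problem.
\end{abstract}

\noindent\textbf{Key words.} history dependence, rate independence, optimal control, fatigue, cyclic loading, long time horizon

\noindent\textbf{AMS subject classifications.} 34G25, 49J40, 49K21, 74R99

\section{Introduction}

We study the shape of optimal loads for the scalar evolution
\begin{equation}\label{eq:state}
-\partial_q\mathcal E(t,q(t))\in\partial_{\dot q}\mathcal R(\mathcal H(q)(t),\dot q(t))\quad\text{a.e.\ in }(0,T),\qquad q(0)=0.
\end{equation}
Energy, history and dissipation are given by
\[
\mathcal E(t,q)=\frac\alpha2q^2-\ell(t)q,\qquad
\mathcal H(q)(t)=y_0+\int_0^tq\,ds,\qquad
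\mathcal R(\zeta,v)=\begin{cases}\kappa(\zeta)v,&v\ge0,\\ \infty,&v<0,\end{cases}
\]
with $\alpha>0$ and $y_0\in\mathbb R$. The state $q$ represents damage, the control $\ell$ is a load, and $\kappa(\mathcal H(q))$ is the current toughness of the material. For a desired final damage $q_d>0$ we consider
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
\min\quad&\tfrac12|q(T)-q_d|^2+\tfrac12\|\ell\|_{H^1(0,T)}^2\\
\text{s.t.}\quad&\ell\in H^1(0,T),\quad\ell(0)=0,\quad q\text{ solves \eqref{eq:state}}.
\end{aligned}\quad\right\}
\end{equation}
This is the problem of Betz \cite{B} without a distributed state cost. Its version in $\mathbb R^n$ splits into $n$ independent scalar problems. The model is a relative of the variational fatigue models in \cite{ACO,CAAD}.

In fatigue mechanics, cyclic loading is usually part of the data. In \eqref{P} the load is free, the data are autonomous, and oscillations are penalized. Moreover, $\mathcal H$ does not count cycles. This suggests a question: \emph{does fatigue by itself make cyclic loading optimal, and if so, with how many cycles?}

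Earlier work on such problems concentrates on solvability and on necessary conditions. Unique solvability of the state equation is studied in \cite{Bris}. An optimality system for \eqref{P} is obtained in \cite{B} as the limit of strong stationarity systems for viscous models, see also \cite{Bvisc}. For a terminal objective and affine $\kappa$, \cite{B} adds sign conditions on the multipliers. For systems without history we refer to \cite{BK,SWW}, to the strong stationarity theorem of Brokate and Christof \cite{BC}, and to the recent conditions for sweeping processes in \cite{CMNP}. To our knowledge, the number of cycles of an optimal load for \eqref{P} has not been investigated. Creating a new cycle is not a small perturbation of the load, so we use global comparisons in place of an adjoint equation.

Our answer is Theorem~\ref{thm:main}. Suppose that $\kappa(y)$ decreases to a limit $\kappa_\infty$ at the rate $y^{-p}$, and that waiting for fatigue is worthwhile in the sense of Assumption~\ref{ass:regime}. For large $T$, every global minimizer then consists of $N$ separate peaks, with almost complete unloading between them. If $\kappa_\infty>0$, then $N=2$. If $\kappa_\infty=0$, then
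\begin{equation}\label{eq:count}
N=\Big(\frac1{\log\rho}+\frac1{\log\sigma}\Big)\log\log T+O(1),\qquad\rho:=4+\frac1p,\quad\sigma:=3p+2.
\end{equation}
Here $N$ is the exact number of local maxima of the load; no small oscillations are discarded. The first and last peaks have height of order one, and all others tend to zero. Their orders of magnitude form a descending cascade, governed by $\rho$, followed by an ascending one, governed by $\sigma$.

Informally, a peak that raises $\alpha q$ to the level $u$ at toughness $a$ costs $(u+a)^2$. Between peaks the load can be removed while the history keeps growing. More damage speeds up the loss of toughness, and lower toughness makes more damage cheap. Balancing the two effects leads, after scaling, to the recursions $x\mapsto x^{1/\rho}$ forward in time and $x\mapsto x^{1/\sigma}$ backward in time. Iterated roots also produce the $\log\log T$ stages of batched bandit policies \cite{PRCS}, which is the closest analogue we know. Our lower bounds for the control cost use the completion of squares familiar from the theory of phase transitions \cite{M}.

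Section~\ref{sec:2} contains the comparison principle and the analysis of a discrete scheduling problem. In Section~\ref{sec:3} we determine the shape of optimal loads and show that they solve the discrete problem accurately enough for \eqref{eq:count} to carry over. Section~\ref{sec:4} discusses the hypotheses and gives examples.

\subsection*{Notation}
We set $H_0^1(0,T):=\{\ell\in H^1(0,T):\ell(0)=0\}$ and $x^+:=\max\{x,0\}$. The control cost on an interval $I$ is
\[
E(\ell;I):=\frac12\int_I(\dot\ell^2+\ell^2)\,dt,
\]
and $I$ is omitted if it is the whole domain. We will use that $E(\max\{\ell_1,\ell_2\})\le E(\ell_1)+E(\ell_2)$ and
\begin{equation}\label{eq:square}
E(\ell;[a,b])=\pm\frac12\big(\ell(b)^2-\ell(a)^2\big)+\frac12\int_a^b(\dot\ell\mp\ell)^2\,dt.
\end{equation}
The infimum in \eqref{P} is denoted by $V(T)$. Constants $c,C>0$ depend only on $\alpha,y_0,\kappa,q_d$. We write $X\lesssim X'$ for $X\le CX'$, and $X\asymp X'$ if also $X'\lesssim X$. The horizon $T$ is always assumed to exceed a threshold depending on the same data.

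\section{The control-to-state map and a discrete approximation}\label{sec:2}

The following two assumptions are in force in Sections~\ref{sec:2} and~\ref{sec:3}.

\begin{assumption}\label{ass:kappa}
The function $\kappa:\mathbb R\to[0,\infty)$ is Lipschitz continuous, and it is nonincreasing on $[y_0,\infty)$. There are $p>0$ and $\kappa_\infty\ge0$ such that, for a.a.\ $y\ge0$,
\[
\kappa(y_0+y)-\kappa_\infty\asymp(1+y)^{-p},\qquad|\kappa'(y_0+y)|\lesssim(1+y)^{-p-1}.
\]
\end{assumption}

We abbreviate
\[
\kappa_0:=\kappa(y_0),\qquad\Psi(a):=\frac{(a+\alpha q_d)^2}{2(1+\alpha^2)},\qquad V_*:=\kappa_0^2+\Psi(\kappa_\infty).
\]
As we shall see, $V_*$ is the limiting cost of initiating a little damage, waiting, and loading the weakened material at the end.

\begin{assumption}\label{ass:regime}
We have $V_*<q_d^2/2$ and
\[
V_*<G(t):=\Psi(\kappa(y_0+q_dt))+\big((\kappa_0-q_de^{-t})^+\big)^2\qquad\text{for all }t\ge0.
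\]
\end{assumption}

When fatigue is slow, this just says that waiting is cheaper than both doing nothing and loading the fresh material once, see Proposition~\ref{prop:slow}.

We work with the variables
\[
u:=\alpha q,\qquad y(t):=\int_0^tu\,ds,\qquad k(y):=\kappa(y_0+y/\alpha),\qquad g(u):=\frac{(u-\alpha q_d)^2}{2\alpha^2}.
\]
The objective becomes $E(\ell)+g(u(T))$, and
\begin{equation}\label{eq:Psi}
\Psi(a)=\min_{v\in\mathbb R}\big\{\tfrac12(v+a)^2+g(v)\big\}.
\end{equation}
The minimizer is $v_*(a):=\alpha(q_d-\alpha a)/(1+\alpha^2)$. The inequality $V_*<q_d^2/2$ implies $q_d^2>2(1+\alpha^2)\kappa_0^2$, so $v_*(a)>0$ for $a\le\kappa_0$.

\begin{lemma}[Equivalent formulation]\label{lem:max}
For $\ell\in H_0^1(0,T)$, the evolution \eqref{eq:state} is equivalent to
\begin{equation}\label{eq:max}
u(t)=\max_{0\le s\le t}\big(\ell(s)-k(y(s))\big)^+,\qquad t\in[0,T].
\end{equation}
There is a unique solution $u=S(\ell)\in H_0^1(0,T)$, and $S$ is continuous for the maximum norm.
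\end{lemma}

\begin{proof}
With $w:=\ell-k(y)$, the inclusion means that $\dot u\ge0$, $u\ge w$ and $\dot u\,(u-w)=0$ a.e. Skorokhod's lemma \cite[Lem.~3.6.14]{KS} states the following for continuous $w$ with $w(0)\le0$: the function $u(t)=\max_{s\le t}w(s)^+$ is the only continuous nondecreasing $u\ge w$ with $u(0)=0$ that is locally constant on $\{u>w\}$. It satisfies $|u(t)-u(s)|\le\int_s^t|\dot w|$ for $s\le t$. This gives the equivalence and the regularity. The other assertions follow from \eqref{eq:max} by Picard iteration and Gronwall's inequality.
\end{proof}

Let $0<T'\le T$ and $\ell\in H_0^1(0,T')$. A bounded measurable $v:[0,T']\to[0,\infty)$ is called a \emph{subsolution} for $\ell$ if
\[
v(t)\le\max_{0\le s\le t}\Big(\ell(s)-k\Big(\int_0^sv\Big)\Big)^+\qquad\text{for all }t\in[0,T'].
\]

\begin{lemma}[Comparison principle]\label{lem:comp}
If $v$ is a subsolution for $\ell$, then $V(T)\le E(\ell)+g(v(T'))$.
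\end{lemma}

\begin{proof}
Let $u=S(\ell)$. Since $k$ is nonincreasing and Lipschitz, $(v-u)^+(t)\le C\int_0^t(v-u)^+$. Hence $v\le u$. As $S(0)=0$, continuity yields $\theta\in[0,1]$ with $S(\theta\ell)(T')=v(T')$. Use in \eqref{P} the load that vanishes up to time $T-T'$ and then follows $\theta\ell$.
\end{proof}

\subsection*{The scheduling problem}

We now replace loads by finite lists of instantaneous pulses. The pulse $(y_i,u_i)$ raises the damage to at least $u_i$ when the history reaches $y_i$.

\begin{definition}
A \emph{plan} consists of finitely many pulses $(y_i,u_i)\in[0,\infty)\times(0,\infty)$, $i\ge1$, with $y_1=0$, and of a final history $Y\ge0$. With $U(y):=\max\{u_i:y_i\le y\}$, its \emph{duration} and its \emph{cost} are
\[
\Theta:=\int_0^Y\frac{dy}{U(y)},\qquad F:=\sum_i(u_i+k(y_i))^2+\Psi(k(Y))-V_*.
\]
We set $W(T):=\inf\{F:\Theta\le T\}$. A plan is \emph{$\eta$-optimal} if $\Theta\le T$ and $F\le W(T)+\eta$.
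\end{definition}

The cost is a sum of nonnegative terms:
\begin{equation}\label{eq:FQ}
F=Q+\sum_{i\ge2}k(y_i)^2+\big[\Psi(k(Y))-\Psi(\kappa_\infty)\big],\qquad Q:=\sum_i\big(u_i^2+2u_ik(y_i)\big).
\end{equation}
To \emph{scale} a plan by $\theta>0$ means to multiply all $u_i$ by $\theta$. This divides the duration by $\theta$. The new cost is at most $\theta^2F$ if $\theta\ge1$, and at most $F-(1-\theta)Q$ if $\theta\le1$. We put
\[
\gamma:=\begin{cases}\min\big\{\frac{2p}{2p+1},\frac{2p}{p+2}\big\},&\kappa_\infty=0,\\[1mm]\frac p{p+1},&\kappa_\infty>0,\end{cases}
\qquad\mu:=T^{-1-\gamma},\qquad R:=\log^2T.
\]

\begin{lemma}[Upper bound]\label{lem:upper}
We have $W(T)\lesssim T^{-\gamma}$ and $V(T)\le V_*+W(T)+C\mu R$.
\end{lemma}

\begin{proof}
If $\kappa_\infty>0$, take one pulse with $u_1=T^{-\gamma}$ and $Y=u_1T$. If $\kappa_\infty=0$, take two pulses with
\begin{equation}\label{eq:three}
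u_1=T^{-2p/(2p+1)},\qquad y_2=u_1T/2,\qquad u_2=T^{-p/(p+2)},\qquad Y=u_2T/2.
\end{equation}
In both cases $\Theta\le T$, and $F\lesssim T^{-\gamma}$ by \eqref{eq:FQ}.

Next, scale a $\mu$-optimal plan by $(1-R/T)^{-1}$ and discard all pulses with $y_i>Y$. The result satisfies $\Theta\le T-R$ and $F\le W(T)+C\mu R$. Let $\tau(y):=R+\int_0^yU^{-1}$, $T':=\tau(Y)\le T$ and $v_*:=v_*(k(Y))$. On $[0,T']$ define
\[
\ell(t):=\min\{t,1\}\,\max\Big\{\max_i\,(u_i+k(y_i))e^{-|t-\tau(y_i)|},\ (v_*+k(Y))e^{t-T'}\Big\}.
\]
Set $v:=0$ on $[0,R)$, $v(\tau(y)):=U(y)$ for $0\le y<Y$, and $v(T'):=v_*$. Then $\int_0^{\tau(y)}v=y$, so $v$ is a subsolution for $\ell$. Since $E(e^{-|\cdot|};\mathbb R)=1$,
\[
E(\ell)\le\sum_i(u_i+k(y_i))^2+\tfrac12(v_*+k(Y))^2+Ce^{-2R}.
\]
Lemma~\ref{lem:comp} and \eqref{eq:Psi} give the claim.
\end{proof}

\emph{In the rest of this section, $\kappa_\infty=0$.} The next lemma shows that a unit of time is worth about $\mu$.

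\begin{lemma}[The price of time]\label{lem:price}
We have $W(T)\asymp T^{-\gamma}$. Consider an $\eta$-optimal plan with $0\le\eta\le T^{-\gamma}$, and any other plan with duration $\Theta'$ and cost $F'$. For $h\ge0$,
\begin{align}
\Theta'\le\Theta+h\quad&\Longrightarrow\quad F-F'\le C\mu h+\eta,\label{eq:buy}\\
\Theta'\le\Theta-h\quad&\Longrightarrow\quad c\mu h\le F'-F+\eta.\label{eq:sell}
\end{align}
\end{lemma}

\begin{proof}
Take any plan with $\Theta\le T$ and $F\lesssim T^{-\gamma}$. By \eqref{eq:FQ},
\begin{equation}\label{eq:ylarge}
Y\gtrsim T^{\gamma/p},\qquad y_i\gtrsim T^{\gamma/(2p)}\quad\text{for }i\ge2.
\end{equation}
The constraint $\Theta\le T$ therefore forces $u_1\gtrsim T^{\gamma/(2p)-1}$ and $\max_iu_i\gtrsim T^{\gamma/p-1}$. Thus
\begin{equation}\label{eq:Qlow}
Q\gtrsim T^{\gamma/(2p)-1}+T^{2\gamma/p-2}\ge T^{-\gamma},
\end{equation}
because one of the two exponents equals $-\gamma$. This proves $W(T)\asymp T^{-\gamma}$.

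Since $F\lesssim\mu T$, the implication \eqref{eq:buy} is clear if $h\ge T$ or $F'\ge F$. Otherwise, scaling the second plan by $1+h/T$ gives
\[
F-\eta\le W(T)\le(1+h/T)^2F'\le F'+C\mu h.
\]
In \eqref{eq:sell} we have $h\le T$, so we may assume $F'\le F+T^{-\gamma}$. Then \eqref{eq:ylarge} and \eqref{eq:Qlow} apply to the second plan. In particular $\Theta'>0$ and $h<T$. Scaling it by $1-h/T$ gives $F-\eta\le W(T)\le F'-c\mu h$.
\end{proof}

The smallest pulses will have the size
\begin{equation}\label{eq:delta}
\delta:=T^{-\beta},\qquad\beta:=\frac{p(1+\gamma)}{3p+1},\qquad\text{so that}\quad\mu=\delta^{3+1/p}.
\end{equation}
From $\frac p{p+1}<\gamma<\frac{2p}{p+1}$ we get $\gamma(p+1)<2p$, $p<\gamma(2p+1)$ and $4p^2<\gamma(5p+1)(p+1)$. Together with $2p<3p+1$, these inequalities say that
\begin{equation}\label{eq:exp}
\gamma<2\beta<\min\Big\{2\gamma,\ \frac\gamma2\Big(3+\frac1p\Big),\ 1+\gamma\Big\}.
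\end{equation}
A plan with $N-1$ pulses is \emph{ordered} if $0=y_1<\dots<y_{N-1}<y_N:=Y$ and $u_1\le\dots\le u_{N-1}$. For such a plan we introduce the scaled toughness and damage
\[
A_i:=k(y_i)/\delta\quad(i\le N),\qquad B_i:=u_i/\delta\quad(i<N),\qquad B_N:=1/\delta.
\]

\begin{lemma}[Exchange inequalities]\label{lem:exch}
Consider an ordered $\eta$-optimal plan with $0\le\eta\le T^{-\gamma}$. For $1\le i\le N$ and $x,z>0$ set
\[
\Gamma_i:=A_iz+B_ix+x^2+z^2+x^{-1/p}z^{-1}+\eta\delta^{-2}.
\]
Then
\begin{subequations}
\begin{align}
A_iB_i&\lesssim\Gamma_i,\label{eq:split}\\
\sum_{i<m<N,\ A_m>x}A_m^2&\lesssim\Gamma_i,\label{eq:later}\\
\sum_{m<i,\ B_m>z}B_m^2&\lesssim\Gamma_i,\label{eq:earlier}\\
A_{i+1}^{-1/p}B_i^{-1}&\lesssim(A_{i+1}+B_i)^2+\eta\delta^{-2}\qquad\text{if }i<N.\label{eq:insert}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\hat y$ be the least $y\ge0$ with $k(y)\le\delta x$, and let $h:=\hat y/(\delta z)$. Since $\hat y\lesssim(\delta x)^{-1/p}$, we have $\mu h\lesssim\delta^2x^{-1/p}z^{-1}$. By \eqref{eq:buy}, every competitor with $\Theta'\le\Theta+h$ satisfies
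\begin{equation}\label{eq:competitor}
\delta^{-2}(F'-F)\ge-C\Gamma_i.
\end{equation}
The bound $\Theta'\le\Theta+h$ holds in particular if
\begin{equation}\label{eq:speed}
Y'\le Y,\qquad U'\ge\min\{U,\delta z\}\ \text{ on }[0,Y'),\qquad U'\ge U\ \text{ on }[\hat y,Y').
\end{equation}

\emph{Proof of \eqref{eq:split}.} If $i<N$, replace $(y_i,u_i)$ by the two pulses $(y_i,\delta z)$ and $(\hat y,u_i)$. Then \eqref{eq:speed} holds and
\[
\delta^{-2}(F'-F)\le(A_i+z)^2+(x+B_i)^2-(A_i+B_i)^2\le2\Gamma_i-2A_iB_i.
\]
If $i=N$, we may assume $A_N>x$, so that $\hat y>Y$. Add the pulse $(Y,\delta z)$ and set $Y':=\hat y$. Then $\Theta'\le\Theta+h$ and
\[
\delta^{-2}(F'-F)\le(A_N+z)^2+\delta^{-2}\big(\Psi(\delta x)-\Psi(\delta A_N)\big)\le C\Gamma_N+A_N^2-\Psi'(0)A_NB_N.
\]
Here $A_N/B_N=k(Y)\le\Psi'(0)/2$ by \eqref{eq:ylarge}. In both cases \eqref{eq:competitor} gives the claim.

\emph{Proof of \eqref{eq:later}.} Let $I\ne\emptyset$ be the index set of the sum and $j:=\max I$. Replace $u_i$ by $\max\{u_i,\delta z\}$, and replace all pulses in $I$ by the single pulse $(\hat y,u_j)$. As the plan is ordered, \eqref{eq:speed} holds. Since $x<A_j$,
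\[
\delta^{-2}(F'-F)\le2A_iz+z^2+(x+B_j)^2-\sum_{m\in I}(A_m+B_m)^2\le2\Gamma_i-\sum_{m\in I}A_m^2,
\]
and we conclude by \eqref{eq:competitor}.

\emph{Proof of \eqref{eq:earlier}.} Let $I\ne\emptyset$ be the index set of the sum and $j:=\min I$. Replace all pulses in $I$ by $(y_j,\delta z)$, and replace $y_i$ by $\min\{y_i,\hat y\}$. For $i=N$ the latter changes $Y$. Again \eqref{eq:speed} holds. Moving $y_i$ costs at most $C\delta^2(B_ix+x^2)$, also for $i=N$. Since $z<B_j$,
\[
\delta^{-2}(F'-F)\le C\Gamma_i+(A_j+z)^2-\sum_{m\in I}(A_m+B_m)^2\le C\Gamma_i-\sum_{m\in I}B_m^2,
\]
and \eqref{eq:competitor} applies once more.

\emph{Proof of \eqref{eq:insert}.} Add the pulse $(y_{i+1}/2,2u_i)$. Since $k(y/2)\lesssim k(y)$, this costs at most $C\delta^2(A_{i+1}+B_i)^2$. Since $U\le u_i$ on $[0,y_{i+1})$, it shortens the duration by at least $y_{i+1}/(4u_i)$. By \eqref{eq:ylarge} we have $y_{i+1}\ge1$, hence $y_{i+1}\gtrsim(\delta A_{i+1})^{-1/p}$. Now use \eqref{eq:sell} and \eqref{eq:delta}.
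\end{proof}

\begin{proposition}[Structure of almost optimal plans]\label{prop:plans}
Every ordered $2\delta^2$-optimal plan satisfies \eqref{eq:count} and
\begin{equation}\label{eq:AB}
A_i+B_i\asymp\delta^{-\rho^{1-i}}+\delta^{-\sigma^{i-N}},\qquad i=1,\dots,N.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:exp}, Lemma~\ref{lem:exch} applies with $\eta=2\delta^2$. The sequence $(A_i)$ is nonincreasing with $A_1=\kappa_0/\delta$. The sequence $(B_i)$ is nondecreasing, since $u_{N-1}^2\le F\le1$. Let $K$ be a large constant, and let $T$ be so large that $A_1,B_N\ge K$. Until $K$ is fixed in Step~3, implicit constants do not depend on it.

\emph{Step 1: indices with $A_i\ge K$.} Choose $x:=A_i^{1/\rho}$ and $z:=x^2/A_i=x^{-2-1/p}$. Then $x^{-1/p}z^{-1}=x^2$, so $\Gamma_i\le B_ix+6x^2$. As $x/A_i\le K^{-1/2}$, the term $B_ix$ can be absorbed in \eqref{eq:split}. This yields $B_i\lesssim z$ and $\Gamma_i\lesssim x^2$. For large $K$ it follows that $B_i<1$, and thus $i<N$. Now \eqref{eq:insert} gives
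\[
x^{2+1/p}\lesssim B_i^{-1}\lesssim(A_{i+1}+1)^{2+1/p}.
\]
For large $K$ we obtain $A_{i+1}>1$ and $A_{i+1}\gtrsim x$. If $i+1<N$, then \eqref{eq:later} also gives $A_{i+1}\lesssim x$.

\emph{Step 2: indices with $B_i\ge K$.} Choose $z:=B_i^{1/\sigma}$ and $x:=z^2/B_i=z^{-3p}$. Then $\Gamma_i\le A_iz+6z^2$ and $z/B_i\le K^{-1/2}$. Hence \eqref{eq:split} yields $A_i\lesssim x$ and $\Gamma_i\lesssim z^2$. For large $K$ we have $A_i<1$, and thus $i>1$. From \eqref{eq:earlier} we get $B_{i-1}\lesssim z$, while \eqref{eq:insert} gives
\[
z^3\lesssim A_i^{-1/p}\lesssim(B_{i-1}+1)^3.
\]
So $B_{i-1}\asymp z$ for large $K$. This step applies to $i=N$ and shows $A_N<1$. Consequently, the condition $i+1<N$ in Step~1 is automatic.

\emph{Step 3: the two cascades.} Let $n_-$ and $n_+$ count the indices with $A_i\ge K$ and with $B_i\ge K$. These are the first $n_-$ and the last $n_+$ indices, and the two groups are disjoint. We have shown that
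\[
\big|\log A_{i+1}-\rho^{-1}\log A_i\big|\le C\quad(i\le n_-),\qquad
\big|\log B_{i-1}-\sigma^{-1}\log B_i\big|\le C\quad(i>N-n_+).
\]
As $\rho,\sigma>1$, the errors sum geometrically under iteration. Therefore
\begin{equation}\label{eq:cascade}
A_i\asymp\delta^{-\rho^{1-i}}\quad(i\le n_-+1),\qquad B_i\asymp\delta^{-\sigma^{i-N}}\quad(i\ge N-n_+).
\end{equation}
Now fix $K$ large compared with the constants in \eqref{eq:cascade}. Then $A_{n_-}\ge K>A_{n_-+1}$ and the corresponding inequalities for $B_i$ imply
\begin{equation}\label{eq:npm}
\rho^{n_-}\asymp\sigma^{n_+}\asymp\log(1/\delta)=\beta\log T.
\end{equation}

\emph{Step 4: the remaining indices.} For $n_-<i\le N-n_+$ we have $A_{i+1}\le A_i<K$ and $B_i<K$. Hence \eqref{eq:insert} gives $A_i>c_1$ for a constant $c_1>0$. Apply \eqref{eq:later} at the first such index with $x=c_1$ and $z=1$. The right-hand side is bounded, so $N-n_--n_+\lesssim1$. With \eqref{eq:npm}, this proves \eqref{eq:count}.

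By \eqref{eq:npm}, $\delta^{-\rho^{1-i}}\asymp1$ for $i>n_-$ and $\delta^{-\sigma^{i-N}}\asymp1$ for $i\le N-n_+$. Moreover, $A_i+B_i$ is comparable to $A_i$ in the first group, to $B_i$ in the last group, and to $1$ in between. Thus \eqref{eq:AB} follows from \eqref{eq:cascade}.
\end{proof}

\section{Optimal control}\label{sec:3}

We return to \eqref{P} and allow $\kappa_\infty\ge0$ again.

\begin{proposition}
Problem \eqref{P} has a global minimizer.
\end{proposition}

\begin{proof}
A minimizing sequence has a subsequence that converges weakly in $H^1(0,T)$ and uniformly. Its limit is optimal by Lemma~\ref{lem:max} and the weak lower semicontinuity of $E$.
\end{proof}

From now on, $\ell$ is an arbitrary global minimizer, $u=S(\ell)$, and $y$ is the primitive of $u$. Let $D\subset[0,T]$ be the support of the measure $\dot u\,dt$. The components of $(0,T)\setminus D$ are called \emph{gaps}. By \eqref{eq:max} we have $\ell=u+k(y)$ on $D$. Hence, whenever $u(t)>0$,
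\begin{equation}\label{eq:last}
u(t)=u(s)=\ell(s)-k(y(s))\qquad\text{for }s=\max(D\cap[0,t]).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $c_0:=\kappa_0^2/(4q_d^2)$.
\begin{enumerate}
\item[(i)] We have $\|\ell\|_{H^1}\le q_d$, $|\ell|\le q_d$ and $1\lesssim u(T)\le\alpha q_d$. If $\ell(t)\ge\kappa_0/2$, then $t\ge c_0$.
\item[(ii)] We have $T\in D$, $\ell(\min D)=\kappa_0$, and $\ell\ge k(y)\gtrsim T^{-p}$ on $D$.
\item[(iii)] On each gap $(a,b)$ we have $\ddot\ell=\ell$ and $0<\ell(t)\le\ell(a)e^{a-t}+\ell(b)e^{t-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:upper} and Assumption~\ref{ass:regime} give $V(T)\le q_d^2/2-c=g(0)-c$. This bounds $\|\ell\|_{H^1}$ from above and $u(T)$ from below. We also have $\ell(t)^2\le\min\{1,t\}\|\ell\|_{H^1}^2$. If $u(T)>\alpha q_d$, lowering the single value $u(T)$ to $\alpha q_d$ gives a subsolution, and Lemma~\ref{lem:comp} contradicts optimality.

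(ii) At $\min D$ we have $u=y=0$. The lower bound follows from $y\le\alpha q_dT$. If $\max D<T$, restricting $\ell$ and $u$ to $[0,\max D]$ strictly lowers $E$ and preserves the final damage. This contradicts Lemma~\ref{lem:comp}.

(iii) By \eqref{eq:last}, $u$ remains a subsolution if $\ell$ is changed inside a gap. So $\ell$ minimizes $E(\cdot\,;[a,b])$ for its boundary values, that is,
\[
\ell(t)=\frac{\ell(a)\sinh(b-t)+\ell(b)\sinh(t-a)}{\sinh(b-a)}.
\]
As $\ell(a)\ge0$ and $\ell(b)>0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:few}
The set $D$ meets at most $C\log T$ of the intervals $[m,m+1]$, $m\in\mathbb Z$.
\end{lemma}

\begin{proof}
The functions $k(y)$ and $u+T^{-p}$ are continuous and monotone, with values in $[cT^{-p},C]$. We divide $[0,T]$ into at most $C\log T$ closed intervals, on each of which both vary by at most a factor of two. Fix one such interval. As $T^{-p}\lesssim k(y)$, there is $L>0$ with $u(t)+k(y(s))\asymp L$ for all $s,t$ in it. Let $a$ and $b$ be its first and last points in $D$. We may assume that they exist and that $b-a\ge2$.

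Let $\hat\ell$ equal $\ell(a)(a+1-t)^++\ell(b)(t-b+1)^+$ on $[a,b]$ and $\ell$ elsewhere. Set
\[
\tilde\ell(t):=\max\Big\{\hat\ell(t),\ \big(u(b)+k(y(a))\big)\big(1-|t-a|/c_0\big)^+\Big\}.
\]
Since $a\ge c_0$, we have $\tilde\ell(0)=0$. The function $u$ is a subsolution for $\tilde\ell$: on $[a,b]$ we have $u\le u(b)\le\tilde\ell(a)-k(y(a))$, and elsewhere \eqref{eq:last} applies. Lemma~\ref{lem:comp} gives
\[
E(\ell)\le E(\tilde\ell)\le E(\ell)-E(\ell;[a,b])+CL^2.
\]
On the other hand, every unit interval $I\subset[a,b]$ that meets $D$ satisfies $E(\ell;I)\gtrsim\max_I\ell^2\gtrsim L^2$. So $D\cap[a,b]$ meets a bounded number of the intervals $[m,m+1]$.
\end{proof}

We remove from $[\min D,T]$ all gaps of length at least $R$. What remains are intervals $[s_i,t_i]$, $i=1,\dots,N$, numbered from left to right, with endpoints in $D$ and $t_N=T$. They lie in the $R$-neighbourhood of $D$. Put $d_i:=t_i-s_i$, $r_1:=0$ and $r_i:=s_i-R/2$ for $i\ge2$. Lemmas~\ref{lem:basic} and~\ref{lem:few} yield
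\begin{equation}\label{eq:cluster}
N\lesssim\log T,\qquad\sum_{i=1}^Nd_i\lesssim\log^3T,\qquad0\le\ell(r_i)\le2q_de^{-R/2}<\min_D\ell.
\end{equation}

\begin{proposition}[Uniform bounds]\label{prop:bounds}
We have $N\ge2$ and
\begin{equation}\label{eq:bounds}
u(t_1)+d_1\lesssim T^{-\gamma},\qquad\max_{[s_i,t_i]}\ell\lesssim T^{-\gamma/2}\quad(1<i<N),\qquad y(s_N)\gtrsim T^{\gamma/p}.
\end{equation}
In particular, $y(s_i)\gtrsim T^{\gamma/(2p)}$ for all $i\ge2$.
\end{proposition}

\begin{proof}
Since $T\in D$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:end}
\tfrac12\ell(T)^2+g(u(T))\ge\Psi(k(y(T))).
\end{equation}
Let $d:=T-s_1$. Then $y(T)\le\alpha q_dd$ and
\[
\kappa_0-q_de^{-d}\le\kappa_0-\ell(T)e^{-d}=\int_{s_1}^Te^{s_1-t}(\ell-\dot\ell)\,dt\le\Big(\frac12\int_0^T(\dot\ell-\ell)^2\,dt\Big)^{1/2}.
\]
With \eqref{eq:square} on $[0,T]$ and \eqref{eq:end}, this shows $V(T)\ge G(d)$. The function $G-V_*$ is continuous and positive, and $G(t)-V_*\ge c(1+t)^{-p}-Ce^{-t}$. Hence $G(t)-V_*\gtrsim(1+t)^{-p}$ for all $t\ge0$. Lemma~\ref{lem:upper} now gives $d\gtrsim T^{\gamma/p}$. In view of \eqref{eq:cluster}, $N\ge2$.

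Choose any $\tau_i\in[s_i,t_i]$ for $i<N$. Apply \eqref{eq:square} with the upper sign on $[r_i,\tau_i]$ and $[r_N,T]$, and with the lower sign on $[\tau_i,r_{i+1}]$. As $\sum_i\ell(r_i)^2\le\mu$ by \eqref{eq:cluster}, summation and \eqref{eq:end} lead to
\begin{equation}\label{eq:lower}
V(T)+\mu\ge\sum_{i<N}\ell(\tau_i)^2+\frac12\int_{\tau_1}^{t_1}(\dot\ell+\ell)^2\,dt+\Psi(k(y(T))).
\end{equation}
Taking $\tau_1=s_1$ and using Lemma~\ref{lem:upper}, we obtain
\[
\int_{s_1}^{t_1}(\dot\ell+\ell)^2\,dt+\sum_{1<i<N}\max_{[s_i,t_i]}\ell^2+\big[k(y(T))-\kappa_\infty\big]\lesssim T^{-\gamma}.
\]
This contains the second bound in \eqref{eq:bounds}. It also gives $y(T)\gtrsim T^{\gamma/p}$, and the third bound follows from $y(T)-y(s_N)\lesssim\log^3T$.

For the first bound, let $t\in D\cap[s_1,t_1]$ and $\vartheta:=\min\{t-s_1,1\}$. By the Cauchy--Schwarz and Young inequalities,
\[
\ell(t)=\kappa_0e^{s_1-t}+\int_{s_1}^te^{s-t}(\dot\ell+\ell)\,ds\le\kappa_0-\frac{\kappa_0\vartheta}2+C\sqrt{\vartheta T^{-\gamma}}\le\kappa_0-\frac{\kappa_0\vartheta}4+CT^{-\gamma}.
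\]
Since $y(t)\le u(t)(t-s_1)$, we also have $\ell(t)\ge u(t)+\kappa_0-Cu(t)\vartheta\log^3T$. Therefore
\[
u(t)+\big(\kappa_0/4-Cu(t)\log^3T\big)\vartheta\le CT^{-\gamma}.
\]
This excludes the value $u(t)=\log^{-4}T$. By \eqref{eq:last}, $u$ attains every value of $(0,u(t_1)]$ on $D\cap[s_1,t_1]$. Hence $u(t_1)<\log^{-4}T$, and the choice $t=t_1$ gives the first bound. The final assertion follows from \eqref{eq:bounds} and $k(y(s_i))\le\ell(s_i)$.
\end{proof}

So far, $[s_i,t_i]$ could contain many short gaps, and $\ell$ could oscillate there. We now exclude this.

\begin{lemma}\label{lem:mono}
Each interval $[s_i,t_i]$ is contained in $D$, and $\ell$ is strictly increasing on it.
\end{lemma}

\begin{proof}
Let $b\in D\cap[s_i,t_i]$ and $L:=\ell(b)$. It suffices to prove that
\begin{equation}\label{eq:record}
\ell<L\quad\text{on }[r_i,b).
\end{equation}
Indeed, a gap $(a,b)\subset[s_i,t_i]$ would satisfy $\ell(b)=u(a)+k(y(b))\le\ell(a)$, contradicting \eqref{eq:record}. Once there are no gaps, \eqref{eq:record} gives strict monotonicity.

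If \eqref{eq:record} fails, then by \eqref{eq:cluster} and continuity there is $a\in[r_i,b)$ with $\ell(a)=L$. We show that cutting out $[a,b]$ lowers the cost. For $i=1$, \eqref{eq:bounds} gives $L\ge\kappa_0/2$, so Lemma~\ref{lem:basic} implies $a\ge\max\{c_0,s_1-\log2\}$. Thus, for every $i$, we have $a\ge c_0$ and $h:=b-a\lesssim\log^3T$.

The history lost by the cut is $\Delta:=y(b)-y(a)\le u(b)h$. Set
\[
\omega:=\sup_{\xi\ge y(b)}\big(k(\xi-\Delta)-k(\xi)\big)\lesssim(1+y(a))^{-p-1}u(b)h.
\]
If $i=1$, then $u(b)\lesssim T^{-\gamma}L^2$. If $i\ge2$, then $y(b)\gtrsim T^{\gamma/(2p)}$ and hence $y(a)\ge y(b)/2$; moreover, $(1+y(b))^{-p}\lesssim L$ and $u(b)\le L$. In both cases,
\begin{equation}\label{eq:omega}
\omega\lesssim T^{-\nu}L^2h,\qquad\nu:=\min\{\gamma,\gamma/(2p)\}.
\end{equation}
In particular, $\omega\le1$.

On $[0,T-h]$, let $(\tilde\ell,v)$ equal $(\ell,u)(t)$ for $t<a$ and $(\ell,u)(t+h)$ for $t\ge a$. Put
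\[
\tilde D:=(D\cap[0,a))\cup\big((D\cap[b,T])-h\big),\qquad\chi(t):=\big(1-\operatorname{dist}(t,\tilde D)/c_0\big)^+.
\]
Then $\tilde\ell,\chi\in H_0^1(0,T-h)$, and $\|\chi\|_{H^1}^2\lesssim\log T$ by Lemma~\ref{lem:few}. We claim that $v$ is a subsolution for $\tilde\ell+\omega\chi$. This is clear for $t<a$. For $t\ge a$, the point $s:=\max(D\cap[0,t+h])$ satisfies $s\ge b$. So $\int_0^{s-h}v=y(s)-\Delta$, and \eqref{eq:last} gives
\[
v(t)=\ell(s)-k(y(s))\le(\tilde\ell+\omega\chi)(s-h)-k(y(s)-\Delta).
\]
As $v(T-h)=u(T)$, Lemma~\ref{lem:comp} yields
\[
E(\ell)\le E(\tilde\ell+\omega\chi)\le E(\ell)-E(\ell;[a,b])+C\omega\log T.
\]
The minimum of $E(\cdot\,;[a,b])$ with both boundary values equal to $L$ is $L^2\tanh(h/2)$. By \eqref{eq:omega}, we arrive at $h^{-1}\tanh(h/2)\lesssim T^{-\nu}\log T$. This is impossible for large $T$, since $0<h\lesssim\log^3T$.
\end{proof}

\begin{proposition}[Reduction to the scheduling problem]\label{prop:reduce}
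Let $\kappa_\infty=0$. The numbers $y_i:=y(s_i)$, $i\le N$, and $u_i:=u(t_i)$, $i<N$, form an ordered $2\delta^2$-optimal plan. Moreover,
\begin{equation}\label{eq:VW}
|V(T)-V_*-W(T)|\le2\delta^2.
\end{equation}
\end{proposition}

\begin{proof}
The plan is ordered because $u$ is nondecreasing and positive after $s_1$. From $y_{i+1}-y_i\le u_i(s_{i+1}-s_i)$ we get $\Theta\le T$. The toughness lost during $[s_i,t_i]$ is
\begin{equation}\label{eq:ei}
e_i:=k(y_i)-k(y(t_i))\lesssim k(y_i)^{1+1/p}\,u(t_i)\,d_i.
\end{equation}
For $i<N$ we have $u_i+k(y_i)=\ell(t_i)+e_i$. Hence \eqref{eq:lower} with $\tau_i=t_i$ gives
\[
F\le V(T)-V_*+\mu+2\sum_{i<N}(u_i+k(y_i))e_i+Ce_N.
\]
By \eqref{eq:cluster}, \eqref{eq:bounds} and \eqref{eq:ei}, the term $i=1$ of the sum is at most $CT^{-2\gamma}$. Its other terms add up to at most $CT^{-\gamma(3+1/p)/2}\log^3T$. By \eqref{eq:exp}, both bounds are $o(\delta^2)$, and so is $\mu R$. Using Lemma~\ref{lem:upper}, we find
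\begin{equation}\label{eq:chain}
W(T)\le F\le V(T)-V_*+\tfrac12\delta^2+\eta_N\le W(T)+\delta^2+\eta_N,
\end{equation}
where $\eta_N:=Ck(y_N)^{1+1/p}\log^3T$. It remains to show that $\eta_N\le\delta^2$.

By \eqref{eq:bounds}, $k(y_N)\lesssim T^{-\gamma}$. Hence $\eta_N=o(k(y_N))$, and Lemma~\ref{lem:exch} applies with $\eta=\delta^2+\eta_N\le T^{-\gamma}$. We use \eqref{eq:split} with $i=N$, $z=\delta^{-1/\sigma}$ and $x=z^{-3p}$. After multiplication by $\delta^2$ it gives
\[
k(y_N)\lesssim\delta^{1-1/\sigma}k(y_N)+\delta^{2-2/\sigma}+\eta_N.
\]
The first and third terms on the right can be absorbed, so $k(y_N)\lesssim\delta^{2-2/\sigma}$. Since $\sigma>p+1$, we have $(1-1/\sigma)(1+1/p)>1$. Thus $\eta_N=o(\delta^2)$, and both assertions follow from \eqref{eq:chain}.
\end{proof}

\begin{theorem}[Shape of optimal loads]\label{thm:main}
Let Assumptions~\ref{ass:kappa} and~\ref{ass:regime} hold. There is $T_0$ such that, for $T\ge T_0$, every global minimizer $\ell$ of \eqref{P} has the following structure. There are times
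\[
0<s_1<t_1<\dots<s_N<t_N=T
\]
such that the damage is strictly increasing on each $[s_i,t_i]$ and constant on each complementary interval. The local maxima of $\ell$ on $[0,T]$ are exactly $t_1,\dots,t_N$. Between consecutive maxima, $\ell$ falls to a positive value of at most $2q_de^{-(\log T)^2/2}$. Furthermore:
\begin{enumerate}
\item[(i)] If $\kappa_\infty>0$, then $N=2$.
\item[(ii)] If $\kappa_\infty=0$, then, with $\rho=4+1/p$, $\sigma=3p+2$ and $\beta$ from \eqref{eq:delta},
\begin{subequations}
\begin{gather}
\Big|N-\Big(\frac1{\log\rho}+\frac1{\log\sigma}\Big)\log\log T\Big|\le C,\label{eq:mainN}\\
\ell(t_i)\asymp T^{-\beta(1-\rho^{1-i})}+T^{-\beta(1-\sigma^{i-N})},\qquad i=1,\dots,N,\label{eq:mainH}\\
V(T)-V_*\asymp T^{-\min\{2p/(2p+1),\,2p/(p+2)\}}.\label{eq:mainV}
\end{gather}
\end{subequations}
\end{enumerate}
All constants are independent of $T$, of $i$ and of the minimizer.
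\end{theorem}

\begin{proof}
The set $D$ has no isolated points, so $s_i<t_i$. By Lemma~\ref{lem:mono}, $D=\bigcup_i[s_i,t_i]$, and both $u$ and $\ell$ increase strictly on each of these intervals. On $[0,s_1]$, the load is a positive multiple of $\sinh t$. On $[t_{i-1},s_i]$ it is positive and strictly convex by Lemma~\ref{lem:basic}, and $\ell(r_i)$ is smaller than both boundary values by \eqref{eq:cluster}. So it first decreases and then increases there, and its minimum is at most $\ell(r_i)$. This proves the general assertions.

For $1<i<N$, Proposition~\ref{prop:bounds} gives $\kappa_\infty\le\ell(s_i)\lesssim T^{-\gamma/2}$. If $\kappa_\infty>0$, there is no such index for large $T$. As $N\ge2$, (i) follows.

Let $\kappa_\infty=0$. Propositions~\ref{prop:reduce} and~\ref{prop:plans} give \eqref{eq:mainN}. For $i<N$, \eqref{eq:ei}, \eqref{eq:cluster} and \eqref{eq:bounds} show that $e_i\le k(y_i)/2$, whence $\ell(t_i)\asymp\delta(A_i+B_i)$. The same relation holds for $i=N$, where both sides are of order one by Lemma~\ref{lem:basic}. So \eqref{eq:AB} implies \eqref{eq:mainH}. Finally, \eqref{eq:mainV} follows from \eqref{eq:VW}, Lemma~\ref{lem:price} and $\delta^2=o(T^{-\gamma})$.
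\end{proof}

\section{Comparison with simpler loading strategies}\label{sec:4}

Suppose first that there is no fatigue, so that $\kappa\equiv\kappa_0$. Then $u(T)=(\max\ell-\kappa_0)^+$. A load with $\ell(t)=L$ costs at least $\frac12L^2\coth t$, so the cheapest load with a given maximum is a multiple of $\sinh t$. Optimal loads are therefore monotone, and the cycles in Theorem~\ref{thm:main} are caused by the history variable alone.

This also explains Assumption~\ref{ass:regime}. Doing nothing costs $q_d^2/2$, and one loading at the initial toughness costs $\Psi(\kappa_0)$ in the limit $T\to\infty$. The assumption implies $q_d>\kappa_0$, hence $G(0)=\Psi(\kappa_0)$, and so
\begin{equation}\label{eq:simple}
V_*<\min\{q_d^2/2,\ \Psi(\kappa_0)\}.
\end{equation}
For slow fatigue, nothing more is needed.

\begin{proposition}\label{prop:slow}
Let $\kappa$ satisfy Assumption~\ref{ass:kappa} and \eqref{eq:simple}. Then $\kappa_M(y_0+y):=\kappa(y_0+y/M)$ satisfies Assumptions~\ref{ass:kappa} and~\ref{ass:regime} for all sufficiently large $M$.
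\end{proposition}

\begin{proof}
Assumption~\ref{ass:kappa} is preserved, with the same $p$, $\kappa_0$ and $\kappa_\infty$. Let $G_M$ be the function $G$ for $\kappa_M$. As $G_1(t)-V_*\ge c(1+t)^{-p}-Ce^{-t}$, there is $t_*$ with $G_M\ge G_1>V_*$ on $[t_*,\infty)$ for all $M\ge1$. On $[0,t_*]$ we have $G_M\ge\Psi(\kappa(y_0+q_dt_*/M))$, which tends to $\Psi(\kappa_0)>V_*$ as $M\to\infty$.
\end{proof}

\begin{remark}[Examples]
Let $\alpha=1$, $y_0=0$, $q_d=4$ and $\kappa(y)=(1+y/M)^{-p}$ for $y\ge0$, with $M\ge12p$. Then $V_*=5<8=q_d^2/2$ and $\kappa(4t)\ge e^{-t/3}$. Hence
\[
G(t)-V_*>2e^{-t/3}-\min\{1,8e^{-t}\}\ge0,
\]
and Theorem~\ref{thm:main}(ii) applies for every $p>0$.

The asymptotic degradation function of \cite[Eq.~(37)]{CAAD} is constant up to a threshold and then decays quadratically. It satisfies Assumption~\ref{ass:kappa} with $p=2$ and $\kappa_\infty=0$. Under Assumption~\ref{ass:regime}, the coefficient of $\log\log T$ is then $1/\log(9/2)+1/\log8\approx1.146$, and the successive peaks have the orders
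\[
1,\quad T^{-2/5},\quad T^{-22/45},\quad\dots,\quad T^{-18/35},\quad\dots,\quad T^{-9/20},\quad1.
\]
\end{remark}

\begin{remark}[What the further cycles gain]
The plan \eqref{eq:three} corresponds to a load with three peaks, and it already attains the order in \eqref{eq:mainV}. Further cycles can improve only the constant and the terms of lower order. Thus \eqref{eq:mainN} cannot be read off from the scaling law for $V(T)$. This is why Proposition~\ref{prop:reduce} has to resolve the cost down to $\delta^2$, the order of the cost of the smallest peak.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} concerns global minimizers, a terminal objective and algebraic decay of the toughness. We make no claim about local minimizers, about laws that vanish at a finite value of the history, or about the viscous problems of \cite{B}.
\end{remark}

\end{document}
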